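# An extragradient-type method for continuous pseudomonotone variational inequalities: strong convergence in reflexive Banach spaces and sharp jump bounds in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Vuong and Shehu proved strong convergence of a Halpern-type extragradient method in Hilbert space for pseudomonotone operators that are uniformly continuous on bounded sets and sequentially weakly continuous. We keep their linesearch and replace the Halpern step by a finite inner loop on a ball of growing radius. The resulting method stores a fixed number of vectors and converges strongly for every solvable problem with a continuous pseudomonotone operator. It works in every reflexive Banach space, and more generally on boundedly weakly compact feasible sets, once an equivalent locally uniformly rotund norm is chosen. If the norm is uniformly convex, the number of jumps of size $\varepsilon$ among the outer iterates is bounded in terms of $\varepsilon$ and the initial distance to the solution set, whatever the operator. Among deterministic methods, the bound has the optimal exponent in $L^p$, $1<p<\infty$, and a constant arbitrarily close to the optimal one in infinite-dimensional Hilbert space. For problems on the unit ball, such a bound is possible exactly when the space is superreflexive.

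**Keywords** Variational inequality · Pseudomonotone operator · Strong convergence · Banach spaces · Jump bounds · Optimal control

## 1 Introduction

Optimality conditions, equilibrium models and control problems often take the form of a variational inequality. A basic solver is the extragradient method of Korpelevich [16]. The linesearch variants of Iusem and Svaiter [10] and Solodov and Svaiter [23] need no Lipschitz constant, and in finite dimensions they converge for solvable problems with a continuous pseudomonotone operator.

Vuong and Shehu [27] combined such a linesearch with Halpern's anchoring [8]. Their Theorem 4.4 gives strong convergence, in Hilbert space, to the solution nearest to the starting point. It requires a pseudomonotone operator that is uniformly continuous on bounded sets and sequentially weakly continuous. They named the extension to Banach spaces as a further goal.

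Later papers replace weak continuity by weak sequential lower semicontinuity of $\|A(\cdot)\|$, or admit quasimonotone operators under conditions on their zeros [18, 22, 28]. Uniform continuity remains an assumption in these papers. The Banach space methods of [9, 13, 20, 30] also use it, together with a uniform convexity property of the function that generates the Bregman distance. Monotonicity can be weakened further by keeping all past half-spaces [4, 29], as in the shrinking projection method [24], but then the subproblems grow without limit.

Strong convergence also says nothing about how often the iterates oscillate before they settle. This can be measured by counting jumps, as is done in ergodic theory and proof mining [2, 15]. Projections of a fixed point onto nested convex sets in Hilbert space obey an immediate jump bound. So does the implicit regularization path of a nonexpansive map [8, 14]. The method of [27] has no jump bound independent of the operator, even in the plane (Example 5.1).

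This paper weakens the hypotheses of [27, Theorem 4.4] and strengthens its conclusion, for a modified algorithm.

- The operator need only be continuous and pseudomonotone on the feasible set. It may be unbounded on bounded sets. Quasimonotone operators are allowed if every solution is a Minty solution.
- The space may be any reflexive Banach space, equipped with an equivalent locally uniformly rotund norm. Neither uniform convexity nor smoothness is needed for convergence. Each subproblem adds at most two constraints to the feasible set.
- Let $d\in(0,\infty)$ be the distance from $x_1$ to the solution set, $\delta_X$ the modulus of convexity, and $\theta\in(0,1)$ a parameter of the method. Every subsequence of the outer iterates satisfies
$$\sum_k\delta_X\big(\|x_{n_{k+1}}-x_{n_k}\|/d\big)\le1+\theta .$$
- We prove matching lower bounds for deterministic methods in infinite-dimensional Hilbert spaces and in $L^p(0,1)$, $1<p<\infty$. They hold already for smooth convex minimization.

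Section 2 collects the tools and Section 3 describes the method. Section 4 contains the main theorem and Section 5 the lower bounds. Section 6 treats a control problem, and Section 7 records the limits of the results.

## 2 Definitions and preliminaries

Let $X$ be a real Banach space, $C\subset X$ a nonempty closed convex set, and $A:C\to X^*$. For a convex set $E\subset C$, the problem VI$(A,E)$ asks for $x\in E$ with
$$\langle Ax,v-x\rangle\ge0\quad\forall v\in E .$$
We write SOL for the solution set of VI$(A,C)$. The *cut* at $y\in C$ is the closed convex set
$$K(y):=\{v\in C:\langle Ay,v-y\rangle\le0\}.$$
A point that lies in every cut is a *Minty solution*.

**Definition 2.1** The operator $A$ is

(a) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$;

(b) *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$.

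In terms of cuts, (b) reads
$$y\notin K(x)\ \Longrightarrow\ x\in K(y)\qquad(x,y\in C).\tag{1}$$

**Definition 2.2**

(a) $C$ is *boundedly weakly compact* if its intersection with each closed ball is weakly compact.

(b) The norm is *locally uniformly rotund* (LUR) if $2\|a\|^2+2\|a_k\|^2-\|a+a_k\|^2\to0$ implies $a_k\to a$.

(c) The *modulus of convexity* is
$$\delta_X(t):=\inf\{1-\|a+b\|/2:\ \|a\|,\|b\|\le1,\ \|a-b\|\ge t\},\qquad 0\le t\le2 .$$

(d) The *number of $\varepsilon$-jumps* of $\{x_n\}$, denoted $J_\varepsilon$, is the supremum of all $N$ for which there are $n_1<\dots<n_{N+1}$ with $\|x_{n_{k+1}}-x_{n_k}\|\ge\varepsilon$ for $1\le k\le N$.

We use the following published results.

**Lemma 2.3**

(i) ([1]) *If $E$ is nonempty, convex and weakly compact, and $A$ is continuous and quasimonotone on $E$, then VI$(A,E)$ has a solution.*

(ii) ([25]) *A Banach space that is the closed linear span of a weakly compact set has an equivalent LUR norm.*

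(iii) ([6, 12]) *A superreflexive space has an equivalent uniformly convex norm. If $X$ is not superreflexive, then for all $\vartheta\in(0,1)$ and $M\in\mathbb N$ there are $e_1,\dots,e_M\in X$ and $\phi_1,\dots,\phi_M\in X^*$, all of norm at most one, such that $\phi_i(e_j)=\vartheta$ for $i\le j$ and $\phi_i(e_j)=0$ for $i>j$.*

(iv) ([17]) *For $1<p<\infty$ there is $c_p>0$ with $\delta_{L^p}(t)\ge c_pt^{\max\{2,p\}}$.*

Fix a starting point $x_1\in C$ and put
$$R(x):=\|x-x_1\|,\qquad f:=\tfrac12R^2,\qquad C(\rho):=\{x\in C:R(x)\le\rho\},$$
$$\Delta(v,u):=f(v)+f(u)-2f\big(\tfrac{v+u}2\big)\ge0 .$$
The function $\Delta$ is Lipschitz on bounded sets. For an LUR norm,
$$\Delta(v,u_k)\to0\ \Longrightarrow\ u_k\to v,\tag{2}$$
and in particular $\Delta(v,u)>0$ when $u\ne v$.

Every $\xi\in\partial f(u)$ has norm $R(u)$. The associated Bregman distance is
$$D(v;u,\xi):=f(v)-f(u)-\langle\xi,v-u\rangle .$$
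The next lemma describes the Bregman projection for a nonsmooth function, as used in [19].

**Lemma 2.4** *Let $C$ be boundedly weakly compact, let the norm be LUR, and let $\xi\in\partial f(u)$.*

(i) *$D(v;u,\xi)\ge\Delta(v,u)$ for all $v$.*

(ii) *On a nonempty closed convex set $K\subset C$, the function $f-\xi$ has a unique minimizer $u^+$. There is $\xi^+\in\partial f(u^+)$ such that*
$$\langle\xi^+-\xi,v-u^+\rangle\ge0\quad\forall v\in K,\tag{3}$$
*and then $D(v;u^+,\xi^+)\le D(v;u,\xi)$ for all $v\in K$.*

*Proof* Part (i) is a rearrangement of $f(\frac{u+v}2)\ge f(u)+\frac12\langle\xi,v-u\rangle$.

In (ii), the function $f-\xi$ is coercive, continuous and strictly convex, so weak compactness gives a unique minimizer. By the subdifferential sum rule, (3) is its optimality condition. Finally, for $v\in K$,
$$D(v;u,\xi)-D(v;u^+,\xi^+)=D(u^+;u,\xi)+\langle\xi^+-\xi,v-u^+\rangle\ge0 .\qquad\square$$

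**Lemma 2.5** *If $R(u),R(v)\le\rho\le d$ and $0<d<\infty$, then*
$$d\,\delta_X(\|u-v\|/d)\le\rho-R\big(\tfrac{u+v}2\big).$$

*Proof* Write $\frac{u+v}2-x_1=me$ with $m\ge0$ and $\|e\|=1$. The vectors $u-x_1+(d-\rho)e$ and $v-x_1+(d-\rho)e$ have norm at most $d$. Their difference is $u-v$, and their midpoint has norm $m+d-\rho$. Divide by $d$ and apply the definition of $\delta_X$. $\square$

## 3 Approximation method

The following hypotheses are in force in Sections 3 and 4.

**Assumption 3.1**

(a) $C$ is nonempty, closed, convex and boundedly weakly compact, and the norm of $X$ is LUR.

(b) $A:C\to X^*$ is norm-to-norm continuous.

(c) $A$ is quasimonotone, and $\mathrm{SOL}\subset K(y)$ for every $y\in C$.

Every pseudomonotone operator satisfies (c). The solution set may be empty. We put $d:=\operatorname{dist}(x_1,\mathrm{SOL})\in[0,\infty]$.

The condition on the norm can always be arranged. The closed linear span of $C$ is generated by the weakly compact set $C(1)$, so it has an equivalent LUR norm by Lemma 2.3(ii). Passing to this space does not change the variational inequality. In particular, all closed convex subsets of all reflexive spaces are covered.

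We first transfer the linesearch of [27] to this setting. Fix $\sigma,\gamma\in(0,1)$. For a closed convex set $E\subset C$ and $x\in E$, let
$$z_E(x):=\operatorname*{argmin}_{v\in E}\Big\{\langle Ax,v-x\rangle+\tfrac12\|v-x\|^2\Big\},\qquad r_E(x):=x-z_E(x).$$
The minimizer exists and is unique as in Lemma 2.4. In Hilbert space it is $P_E(x-Ax)$.

Write $r=r_E(x)$. The function $t\mapsto-t\langle Ax,r\rangle+\frac{t^2}2\|r\|^2$ attains its minimum over $[0,1]$ at $t=1$. Hence
$$\langle Ax,r\rangle\ge\|r\|^2.\tag{4}$$
If $x$ solves VI$(A,E)$, then (4) gives $r=0$. Conversely, if $r=0$, comparison with $x+t(v-x)$ as $t\downarrow0$ shows that $x$ solves VI$(A,E)$.

Define $y_E(x):=x-\gamma^kr\in E$, where $k\ge0$ is the least integer with
$$\langle A(x-\gamma^kr),r\rangle\ge\tfrac\sigma2\|r\|^2.\tag{5}$$
Such an integer exists by (4) and continuity.

**Lemma 3.2** *Let $u_k\in E$ and $w_k\in K(y_E(u_k))$. If $u_k\to p$ and $w_k\to p$, then $p$ solves VI$(A,E)$.*

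*Proof* Put $z_k=z_E(u_k)$ and $z=z_E(p)$, and let $Q_k$ and $Q$ be the functions that these points minimize. By (4), $\|u_k-z_k\|\le\|Au_k\|$, so $\{z_k\}$ is bounded. Since $Q_k\to Q$ uniformly on bounded sets, $Q(z_k)\le Q(z)+o(1)$. Also $Q(\frac{z+z_k}2)\ge Q(z)$. Therefore
$$\tfrac14\big(2\|z-p\|^2+2\|z_k-p\|^2-\|z+z_k-2p\|^2\big)=Q(z)+Q(z_k)-2Q\big(\tfrac{z+z_k}2\big)\to0 .$$
Thus $z_k\to z$, and $r_E(u_k)\to r:=r_E(p)$.

Suppose $r\ne0$. By (4) there is $i$ with $\langle A(p-\gamma^ir),r\rangle>\frac\sigma2\|r\|^2$. For large $k$, the linesearch at $u_k$ therefore stops at an exponent at most $i$. Along a subsequence its stepsize is a constant $\eta>0$, so that $y_E(u_k)\to y:=p-\eta r$.

Passing to the limit in (5) gives $\langle Ay,p-y\rangle\ge\frac{\sigma\eta}2\|r\|^2>0$. Passing to the limit in $w_k\in K(y_E(u_k))$ gives $\langle Ay,p-y\rangle\le0$. This contradiction shows $r=0$. $\square$

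The method uses two lower estimates of $d$:
$$\ell(x):=\operatorname{dist}\big(x_1,K(x)\big),\qquad\lambda(x):=\operatorname{dist}\big(x_1,K(x)\cap K(y_C(x))\big).$$
The first set contains $x$, and the second contains $y_C(x)$ by (4). Both distances are therefore finite and attained. Using Assumption 3.1(c), we have
$$\ell(x)\le R(x),\qquad\ell(x)\le\lambda(x)\le d.\tag{6}$$

**Algorithm 3.3**

- **Initialization:** Take $\sigma,\gamma,\theta\in(0,1)$ and $x_1\in C$. If $r_C(x_1)=0$, stop: $x_1$ is a solution. Otherwise put $n:=1$.
- **Step 1:** Put $\rho_n:=\frac12\big(R(x_n)+\lambda(x_n)\big)$ and $B:=C(\rho_n)$. Put $v_0:=x_n$, choose $\xi_0\in\partial f(v_0)$, and let $j:=0$.
- **Step 2:** With $K_j:=B\cap K(y_B(v_j))$, compute
$$v_{j+1}:=\operatorname*{argmin}_{v\in K_j}\{f(v)-\langle\xi_j,v\rangle\},$$
and choose $\xi_{j+1}\in\partial f(v_{j+1})$ as in (3).
- **Step 3:** Test whether
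$$\ell(v_{j+1})\ge\theta R(x_n)+(1-\theta)\rho_n\quad\text{and}\quad\lambda(v_{j+1})>R(v_{j+1}).\tag{7}$$
If not, increase $j$ by one and return to Step 2.
- **Step 4:** Put $x_{n+1}:=v_{j+1}$, increase $n$ by one and return to Step 1.

We call the $x_n$ *outer iterates* and the $v_j$ *inner points*. From now on $x_1\notin\mathrm{SOL}$. Since SOL is closed, this means $d>0$.

**Remark 3.4** (a) No cut is kept from one pass through Steps 2 and 3 to the next. Each pass uses at most two linesearches. For a smooth norm, $\xi_j=f'(v_j)$.

(b) In Hilbert space, Step 2 reads $v_{j+1}=P_{K_j}v_j$. This is the projection step of [23, 27] on the set $B$.

(c) Regularization by a norm constraint is due to Ivanov [11]. Adjusting the radius by means of inexact solutions on balls is familiar from convex optimization [26]. Such a constraint preserves pseudomonotonicity, whereas adding a Tikhonov term need not.

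## 4 Convergence analysis

We begin with the problem on a ball that is too small to contain a solution.

**Lemma 4.1** *Let $0<\rho<d$. Then VI$(A,C(\rho))$ has exactly one solution $c$, and $R(c)=\rho$. Moreover:*

(i) *there is $\kappa>0$ with $\langle Ac,v-c\rangle\ge\kappa\Delta(c,v)$ for all $v\in C(\rho)$;*

(ii) *$c\in K(v)$ for all $v\in C(\rho)$;*

(iii) *if $u_k\in C$, $u_k\to c$ and $w_k\in K(u_k)\cap C(\rho)$, then $w_k\to c$.*

*Proof* Let $c$ be a solution, which exists by Lemma 2.3(i), and put $s=\rho^2/2$. Since $\rho<d$, we have $c\notin\mathrm{SOL}$. Choose $b\in C$ with $\beta:=\langle Ac,c-b\rangle>0$. Then $b\notin C(\rho)$, so $f(b)>s$.

For $v\in C(\rho)$, let $t=(s-f(v))/(f(b)-f(v))\in[0,1)$. By convexity of $f$, the point $(1-t)v+tb$ lies in $C(\rho)$. Hence $(1-t)\langle Ac,v-c\rangle\ge t\beta$, that is,
$$\langle Ac,v-c\rangle\ge\kappa\,(s-f(v)),\qquad\kappa:=\frac\beta{f(b)-s}.\tag{8}$$
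Taking $v=c$ gives $R(c)=\rho$. Applying (8) to $\frac{c+v}2$ gives
$$\langle Ac,v-c\rangle\ge\kappa\big(2s-2f(\tfrac{c+v}2)\big)\ge\kappa\Delta(c,v),$$
which is (i).

By (i), each $v\in C(\rho)\setminus\{c\}$ lies outside $K(c)$, so (1) yields (ii). If $c'\ne c$ were another solution, (i) for $c'$ would give $c\notin K(c')$, contrary to (ii).

In (iii), the sequence $\{w_k\}$ is bounded and $Au_k\to Ac$. Hence
$$\kappa\Delta(c,w_k)\le\langle Ac,w_k-c\rangle=\langle Au_k,w_k-u_k\rangle+o(1)\le o(1),$$
and (2) applies. $\square$

In Hilbert space, a sequence that is Fejér monotone with respect to a set with interior points converges strongly [3, Chapter 5]. The next proof adapts this idea to sets without interior, using a small homothetic copy of the feasible set.

**Lemma 4.2** *Let $0<\rho<d$, let $B=C(\rho)$, and let $c$ be as in Lemma 4.1. Repeat Step 2 indefinitely, starting from $v_0\in B$ and $\xi_0\in\partial f(v_0)$, and put $D_j:=D(\,\cdot\,;v_j,\xi_j)$. Then $\{D_j(c)\}$ is nonincreasing, and a subsequence of $\{v_j\}$ converges strongly to $c$.*

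*Proof* Put $y_j=y_B(v_j)\in B$. By Lemma 4.1(ii), $c\in K_j$ for all $j$. Lemma 2.4(ii) shows that $\{D_j(c)\}$ is nonincreasing. It is nonnegative, so it converges.

Suppose that no subsequence of $\{v_j\}$ converges strongly to $c$. Since $v_{j+1}\in K(y_j)\cap B$, Lemma 4.1(iii) shows that no subsequence of $\{y_j\}$ does either. By (2) and Lemma 4.1(i), there are $\beta>0$ and $j_0$ with
$$\langle Ac,y_j-c\rangle\ge\beta\quad\forall j\ge j_0 .$$
The set $B$ is bounded and $A$ is continuous at $c$. Hence there is $t\in(0,1)$ such that $\langle Aw,y_j-w\rangle>0$ for all $w\in(1-t)c+tB$ and all $j\ge j_0$. By (1),
$$(1-t)c+tB\subset K_j\quad\forall j\ge j_0.\tag{9}$$

Let $j\ge i\ge j_0$. By (9) and Lemma 2.4(ii), the function $D_j-D_i$ is nonpositive at $(1-t)c+tv_i$. This function is affine, and $D_i(v_i)=0$. Therefore
$$tD_j(v_i)\le(1-t)\big(D_i(c)-D_j(c)\big).\tag{10}$$

Define $\varphi(v):=\limsup_jD_j(v)$ for $v\in B$. The $D_j$ are nonnegative, convex and $2\rho$-Lipschitz on $B$. The same is then true of $\varphi$, so $\varphi$ is weakly lower semicontinuous. By (10), $\varphi(v_i)\to0$.

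Let $p\in B$ be a weak cluster point of $\{v_i\}$. Then $\varphi(p)=0$, so $\Delta(p,v_j)\le D_j(p)\to0$, and $v_j\to p$ by (2). Lemma 3.2, applied with $u_j=v_j$ and $w_j=v_{j+1}$, shows that $p$ solves VI$(A,B)$. Thus $p=c$, a contradiction. $\square$

The next lemma shows that every outer iterate satisfies the cuts at all earlier outer iterates, although these cuts have been discarded.

**Lemma 4.3** *Each inner loop of Algorithm 3.3 is finite. For all $n$,*
$$R(x_n)<\ell(x_{n+1})\le R(x_{n+1})\le\rho_n<d,\tag{11}$$
*and*
$$x_n\in K(x_m)\quad\text{whenever }m\le n.\tag{12}$$

*Proof* Whenever Step 1 is entered, we have $\lambda(x_n)>R(x_n)$. For $n>1$ this is part of (7). For $n=1$ it holds because (5) and $r_C(x_1)\ne0$ place $x_1$ outside the closed set $K(y_C(x_1))$. By (6),
$$R(x_n)<\rho_n<\lambda(x_n)\le d .$$

Suppose the $n$-th inner loop is infinite, and let $c$ solve VI$(A,C(\rho_n))$. Lemma 4.2 gives a subsequence $\{u_k\}$ of inner points with $u_k\to c$.

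Let $w_k$ be the point of $K(u_k)$ nearest to $x_1$. Then $R(w_k)\le R(u_k)\le\rho_n$, so $w_k\to c$ by Lemma 4.1(iii). Thus $\ell(u_k)\to\rho_n$, and $u_k$ passes the first test in (7) for all large $k$.

The second test must then fail for all large $k$. So there are
$$w_k'\in K(u_k)\cap K(y_C(u_k))\cap C(\rho_n).$$
Lemma 4.1(iii) gives $w_k'\to c$, and Lemma 3.2 gives $c\in\mathrm{SOL}$. This contradicts $\rho_n<d$. Hence the loop is finite, and (11) follows from (6) and (7).

For $m<n$, (11) gives $R(x_m)<\ell(x_n)$. Thus $x_m\notin K(x_n)$, and (1) yields $x_n\in K(x_m)$. The case $m=n$ is trivial. $\square$

We can now state the main result.

**Theorem 4.4** *Let Assumption 3.1 hold, let $x_1\in C\setminus\mathrm{SOL}$, and let $\{x_n\}$ be generated by Algorithm 3.3. If $\mathrm{SOL}=\emptyset$, then $\|x_n\|\to\infty$. If $\mathrm{SOL}\ne\emptyset$, the following hold.*

(i) *$\{x_n\}$ converges strongly to the unique solution $z$ nearest to $x_1$. So does the sequence of all inner points, listed in the order in which they are computed.*

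(ii) *For every finite or infinite sequence $n_1<n_2<\cdots$,*
$$\sum_k\delta_X\Big(\frac{\|x_{n_{k+1}}-x_{n_k}\|}d\Big)\le1+\theta.\tag{13}$$
*In particular, if the norm is uniformly convex, then $J_\varepsilon\le(1+\theta)/\delta_X(\varepsilon/d)$ for $0<\varepsilon\le2d$.*

(iii) *If $X$ is a Hilbert space, then for every such sequence*
$$\Big(\sum_k\|x_{n_{k+1}}-x_{n_k}\|^2\Big)^{1/2}\le\big(\sqrt{1+2\theta}+\sqrt{2\theta}\,\big)\,d.\tag{14}$$

*Proof* Write $R_n=R(x_n)$ and $\ell_n=\ell(x_n)$. By (11), $R_n$ increases to a limit $R_\infty\le d$.

*Convergence.* Assume $R_\infty<\infty$. Then $\ell_n\to R_\infty$ by (11). From (7),
$$R_{n+1}-R_n\ge(1-\theta)(\rho_n-R_n)=\tfrac{1-\theta}2\big(\lambda(x_n)-R_n\big)>0 .$$
Hence $\rho_n\to R_\infty$ and $\lambda(x_n)\to R_\infty$.

Let $p$ be a weak cluster point of $\{x_n\}$. Then $R(p)\le R_\infty$, and $p\in K(x_n)$ for all $n$ by (12). We claim that
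$$w_n\in K(x_n),\quad R(w_n)\to R_\infty\quad\Longrightarrow\quad w_n\to p.\tag{15}$$
Indeed, $\frac{p+w_n}2\in K(x_n)$, so
$$\Delta(p,w_n)\le\tfrac12R_\infty^2+\tfrac12R(w_n)^2-\ell_n^2\to0,$$
and (2) proves the claim.

Taking $w_n=x_n$ in (15) gives $x_n\to p$. Next let $w_n$ be the point of $K(x_n)\cap K(y_C(x_n))$ nearest to $x_1$. Since $R(w_n)=\lambda(x_n)$, (15) gives $w_n\to p$. By Lemma 3.2, $p\in\mathrm{SOL}$.

Consequently, $\mathrm{SOL}=\emptyset$ forces $R_\infty=\infty$. If $\mathrm{SOL}\neq\emptyset$, then $R_\infty\le d<\infty$, and the argument gives $R(p)=R_\infty=d$. Any solution at distance $d$ from $x_1$ lies in all the cuts, so it equals $p$ by (15). Put $z:=p$.

*Inner points.* Let $c_n$ solve VI$(A,C(\rho_n))$. By Lemma 4.1, $c_n\in K(x_n)$ and $R(c_n)=\rho_n$, so $c_n\to z$ by (15). By Lemmas 2.4(i) and 4.2, every inner point $v$ of iteration $n$ satisfies
$$\Delta(c_n,v)\le D(c_n;x_n,\xi_0)\le2d\,\|c_n-x_n\| .$$
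The right side tends to zero, and $\Delta$ is Lipschitz on bounded sets. So $\Delta(z,v)\to0$ as $n\to\infty$, uniformly over these points. Together with (2), this completes the proof of (i).

*Jump bounds.* Put $e_n:=R_n-\ell_n\ge0$, so that $e_1=0$. By (7) and $R_{n+1}\le\rho_n$, we have $e_{n+1}\le\theta(R_{n+1}-R_n)$. Hence
$$\sum_ne_n\le\theta d.\tag{16}$$
For $m<n$, (12) shows that $\frac{x_m+x_n}2\in K(x_m)$. Lemma 2.5 with $\rho=R_n$ gives
$$d\,\delta_X(\|x_n-x_m\|/d)\le R_n-\ell_m=(R_n-R_m)+e_m .$$
Summing over the pairs $(m,n)=(n_k,n_{k+1})$ and using (16) proves (13).

In Hilbert space, let $u_m:=P_{K(x_m)}x_1$ and $g_m:=R_m^2-\ell_m^2\le2de_m$. Every $v\in K(x_m)$ satisfies $\|v-u_m\|^2\le R(v)^2-\ell_m^2$. Applying this to $x_n$ and to $x_m$ gives
$$\|x_n-x_m\|\le\sqrt{R_n^2-R_m^2+g_m}+\sqrt{g_m}\qquad(m<n).$$
By (16), $\sum_mg_m\le2\theta d^2$. Minkowski's inequality now yields (14). $\square$

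**Remark 4.5** (a) The hypotheses of [27, Theorem 4.4] imply Assumption 3.1, and the limit is the same point $P_{\mathrm{SOL}}x_1$.

(b) In $L^p$, $1<p<\infty$, put $q=\max\{2,p\}$. Then (13) and Lemma 2.3(iv) give
$$\sum_k\|x_{n_{k+1}}-x_{n_k}\|^q\le(1+\theta)\,d^q/c_p.\tag{17}$$

## 5 Sharpness of the jump bounds

We first show that the jump bounds fail for the original method.

**Example 5.1** Fix any admissible parameters for Algorithm 3.3 of [27]. In particular, its anchoring weights satisfy $\alpha_n\in(0,1)$ and $\alpha_n\to0$. Take $C=\mathbb R^2=\mathbb C$, $x_1=1$ and $Ax=\varphi(x)\,ix$, where $\varphi$ is positive and Lipschitz. The hypotheses of [27] hold, $\mathrm{SOL}=\{0\}$ and $d=1$.

Suppose $\varphi$ takes the value $\tan\psi_n$, with $0<\psi_n<\pi/2$, at both $x_n$ and $z_n=(1-i\tan\psi_n)x_n$. Then the linesearch accepts $z_n$, and the method projects $x_n$ onto the line $\mathbb Rz_n$. Thus
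$$x_{n+1}=\alpha_n+(1-\alpha_n)\cos\psi_n\,e^{-i\psi_n}x_n .$$

Given $N$, consider this recursion with $\psi_n=0$ for $n<n_0$, followed by $NM$ steps with $\psi_n=\pi/M$. For $0\le k\le N$,
$$\big|x_{n_0+kM}-(-1)^k\cos^{kM}(\pi/M)\big|\le2\sum_{n=n_0}^{n_0+NM}\alpha_n .$$
Choosing first $M$ and then $n_0$ large gives $N$ jumps of size greater than $1$.

Now perturb these finitely many angles, one after another, to nearby values in $(0,\pi/2)$ for which the points $x_n,z_n$ are nonzero and pairwise distinct. Only finitely many values are excluded at each step, because $z_n$ moves injectively along a line and $x_{n+1}$ injectively along a circle. A positive Lipschitz function $\varphi$ interpolates the required values. Hence $J_1\ge N$, with $N$ arbitrary.

We turn to lower bounds for all deterministic methods. In the rest of this section, $C$ is the closed unit ball of an arbitrary Banach space $X$. Let $\mathcal G$ be the class of operators $A:X\to X^*$ such that

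- $A$ is the derivative of a convex function;
- $A$ is Lipschitz and sequentially weak-to-norm continuous;
- VI$(A,C)$ has a solution.

In Hilbert space these operators satisfy all hypotheses of [27].

A *deterministic method* produces points $\zeta_1,\zeta_2,\ldots\in X$ and declares some of them to be its iterates $x_1,x_2,\dots$. The point $\zeta_i$, and the decision whether it is an iterate, are arbitrary functions of $A\zeta_1,\dots,A\zeta_{i-1}$. Memory and computation are unrestricted. The method is *convergent* if, for each $A\in\mathcal G$, it produces infinitely many iterates and they converge weakly to a solution. A method that stops is regarded as repeating its last point.

**Lemma 5.2** *To each sequence $b=(b_j)$ of continuous affine functions on $X$ one can assign an operator $A_b:X\to X^*$ with the following properties.*

(i) *If $S:=\{x\in C:b_j(x)\le0\ \forall j\}$ is nonempty, then $A_b\in\mathcal G$ and its solution set is $S$.*

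(ii) *If $b_i(\zeta)>0$ for some $i$, there is $M$ such that $A_{\tilde b}\zeta=A_b\zeta$ for every $\tilde b$ with the same first $M$ terms as $b$.*

*Proof* Let $b_j'$ be the linear part of $b_j$, and put $a_j:=2^{-j}b_j/(1+|b_j(0)|+\|b_j'\|)$. Then
$$|a_j(x)|\le2^{-j}(1+\|x\|),\qquad\|a_j'\|\le2^{-j}.$$
So $a=(a_j):X\to\ell^2$ is affine with compact linear part.

The function $s\mapsto\frac12(\sup_js_j)^2$ is convex and continuous on $\ell^2$, since the supremum is nonnegative. Its Moreau envelope $\Phi$ is convex and has a $1$-Lipschitz gradient, equal to the identity minus the proximal map [3, Chapter 12]. Put $F:=\Phi\circ a$ and $A_b:=F'$. Then $A_b$ is Lipschitz and sequentially weak-to-norm continuous.

For $t\ge0$, the point of $\{s:\sup_js_j\le t\}$ nearest to $a(x)$ is $(\min\{a_j(x),t\})_j$. Hence
$$F(x)=\tfrac12\min_{t\ge0}\Big\{t^2+\sum_j(a_j(x)-t)_+^2\Big\},\qquad A_bx=\sum_j\big(a_j(x)-t(x)\big)_+\,a_j',$$
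where $t(x)$ is the unique nonnegative root of $t=\sum_j(a_j(x)-t)_+$. Thus $F\ge0$, with equality exactly where all $b_j\le0$. This proves (i).

If $b_i(\zeta)>0$, then $t(\zeta)>0$. Choose $M$ with $2^{-M}(1+\|\zeta\|)<t(\zeta)$. At $x=\zeta$ and $t=t(\zeta)$, the terms with $j>M$ vanish for both $b$ and $\tilde b$. So the two roots coincide, and so do the two operator values. $\square$

The next lemma is a resisting-oracle argument in the sense of [21]. The choice of the half-space that lies away from the current iterate follows the lower bounds for chasing convex bodies [7]. An additional hidden coordinate prevents the method from evaluating $A$ at an exact solution. For a string $\omega$ of signs $\pm1$, let $\omega|k$ denote its first $k$ entries.

**Lemma 5.3** *Let $N\in\mathbb N\cup\{\infty\}$, $\mu>1$, and $\varepsilon_k>0$ for the integers $1\le k\le N$. Let $h$ be a continuous affine function. For each sign string $\omega$ of length less than $N$, let $g_\omega$ be a $1$-Lipschitz affine function. Suppose that for each $\tau\in[0,1]$ and each sign string $\omega$ of length $N$, some $x\in C$ satisfies*
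$$h(x)=\tau,\qquad\omega_k\,g_{\omega|k-1}(x)\ge\mu\varepsilon_k\quad\text{for all }k.\tag{18}$$
*Then for each convergent deterministic method there are $A\in\mathcal G$ and indices $n_1<n_2<\cdots$ with $\|x_{n_{k+1}}-x_{n_k}\|\ge\varepsilon_k$ for all $1\le k\le N$.*

*Proof* We identify a list of affine inequalities $b_j\le0$ with the list of functions $b_j$. We construct signs $\omega_k$, nested nondegenerate compact intervals $I_k$, and finite lists $L_k$, each extending the previous one. The list $L_k$ will be equivalent to
$$h(x)\in I_k,\qquad\omega_i\,g_{\omega|i-1}(x)\ge\mu\varepsilon_i\quad(1\le i\le k).$$
Start with $I_0=[0,1]$ and $n_0=0$.

Given $L_k$ and $\tau$ in the interior of $I_k$, let $b^\tau$ consist of $L_k$ followed by the pairs
$$2^{-m}\lfloor2^m\tau\rfloor\le h(x)\le2^{-m}(\lfloor2^m\tau\rfloor+1),\qquad m=1,2,\dots\tag{19}$$
This system forces $h(x)=\tau$, and it is feasible in $C$ by (18).

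Call $\tau$ *exceptional* if, in the run on $A_{b^\tau}$, some point $\zeta_i$ satisfies the whole system. Take the first such $i$. By Lemma 5.2(ii), there is $m$ such that every system beginning with $L_k$ and the first $m$ pairs (19) produces the same $\zeta_1,\dots,\zeta_i$. So the integers $i$, $m$ and $\lfloor2^m\tau\rfloor$ determine $\tau=h(\zeta_i)$. Hence only countably many $\tau$ are exceptional.

Fix a nonexceptional $\tau$ and run the method on $A_{b^\tau}$. The iterates converge weakly to a point satisfying $L_k$. Since $\mu>1$, we can choose $n_{k+1}>n_k$ such that, when $k\ge1$,
$$\omega_k\,g_{\omega|k-1}(x_{n_{k+1}})\ge\varepsilon_k.\tag{20}$$
If $k=N$, stop and take $A=A_{b^\tau}$.

Otherwise, Lemma 5.2(ii) gives $m$ such that all systems beginning with $L_k$ and the first $m$ pairs (19) produce the same run up to $x_{n_{k+1}}$. Choose the sign $\omega_{k+1}$ so that
$$\omega_{k+1}\,g_{\omega|k}(x_{n_{k+1}})\le0.\tag{21}$$
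Form $L_{k+1}$ by appending these $m$ pairs and then the inequality $\omega_{k+1}g_{\omega|k}(x)\ge\mu\varepsilon_{k+1}$. The resulting interval $I_{k+1}$ contains a right neighbourhood of $\tau$, so it is nondegenerate.

If $N=\infty$, let $b$ be the union of the lists and take $A=A_b$. This system is feasible in $C$ by (18), applied with $\tau\in\bigcap_kI_k$.

In both cases the run on $A$ reproduces all the selected iterates. By (20) and (21), the $1$-Lipschitz function $\omega_kg_{\omega|k-1}$ increases by at least $\varepsilon_k$ from $x_{n_k}$ to $x_{n_{k+1}}$. $\square$

**Theorem 5.4** *Let $C$ be the closed unit ball of a Banach space $X$.*

(i) *Suppose $X$ contains $\ell^q$ isometrically, $1\le q<\infty$, and let $\varepsilon_k>0$ satisfy $\sum_k\varepsilon_k^q<1$. For each convergent deterministic method there are $A\in\mathcal G$ and $n_1<n_2<\cdots$ with $\|x_{n_{k+1}}-x_{n_k}\|\ge\varepsilon_k$ for all $k$.*

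(ii) *A convergent deterministic method with $\sup_{A\in\mathcal G}J_\varepsilon<\infty$ for every $\varepsilon>0$ exists if and only if $X$ is superreflexive.*

*Proof* (i) Let $e_0,e_1,\dots$ be the unit vector basis of the copy of $\ell^q$, and extend its coordinate functionals to norm-one functionals $e_k^*$ on $X$. Choose $\mu>1$ and $\beta>0$ with $\beta^q+\mu^q\sum_k\varepsilon_k^q\le1$. Put $h=e_0^*/\beta$, and put $g_\omega=e_k^*$ for strings of length $k-1$. The point $x=\tau\beta e_0+\mu\sum_k\omega_k\varepsilon_ke_k$ lies in $C$ and satisfies (18), so Lemma 5.3 applies.

(ii) If $X$ is superreflexive, run Algorithm 3.3 from $x_1=0$ in an equivalent uniformly convex norm, with any fixed rule for choosing subgradients. The distance $d$ is bounded independently of $A$, so Theorem 4.4 gives the assertion.

If $X$ is not superreflexive, fix $N$ and apply Lemma 2.3(iii) with $M=2^N$ and $\vartheta=9/10$. Let sign strings describe successive bisections of $\{1,\dots,M\}$, with $+1$ selecting the upper half. For a string $\omega$ of length less than $N$, let $i(\omega)$ be the first index in the upper half of its interval. Put
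$$g_\omega:=\phi_{i(\omega)}-\vartheta/4,\qquad h:=2\phi_1/\vartheta-1 .$$
A string of length $N$ selects one index $j$. The point $x=\frac{1+\tau}2e_j$ satisfies $h(x)=\tau$ and $\omega_kg_{\omega|k-1}(x)\ge\vartheta/4$ for all $k$. Lemma 5.3, with $\varepsilon_k=1/5$ and $\mu=9/8$, gives an operator in $\mathcal G$ with $J_{1/5}\ge N$. Since $N$ is arbitrary, no uniform bound exists. $\square$

**Remark 5.5** In an infinite-dimensional Hilbert space, part (i) forces $J_\varepsilon\ge N$ for each integer $N<\varepsilon^{-2}$. On the same problems, Algorithm 3.3 started at $0$ has
$$J_\varepsilon\le\big(\sqrt{1+2\theta}+\sqrt{2\theta}\,\big)^2\varepsilon^{-2},$$
and the factor tends to $1$ as $\theta\downarrow0$.

The space $L^p(0,1)$ contains $\ell^p$ isometrically through disjointly supported functions, and $\ell^2$ through independent Gaussian variables. Let $q=\max\{2,p\}$, and choose $(\varepsilon_k)$ of $\ell^q$-norm less than one that belongs to no $\ell^s$ with $s<q$. Part (i) then shows that no convergent deterministic method satisfies (17) with a smaller exponent, even with a constant depending on $A$.

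## 6 Application to optimal control

Let $1<p<\infty$, and let $U\subset L^p(0,T)$ be a nonempty closed convex set of controls. The state $x_u$ solves the linear system
$$\dot x(t)=M(t)x(t)+b(t)u(t),\qquad x(0)=x_0,$$
with continuous coefficients. Consider minimizing over $U$ the ratio
$$G(u):=\frac{P(u)}{Q(u)},\qquad P(u):=\phi(x_u(T))+\int_0^T|u(t)|^p\,dt .$$
Here $\phi$ is convex and continuously differentiable, and $Q$ is a continuous affine function that is positive on $U$.

The operator $A:=G'$ is continuous on $U$. Convexity of $P$ gives, for $u,v\in U$,
$$Q(u)\langle Au,v-u\rangle\le P(v)-P(u)-G(u)\big(Q(v)-Q(u)\big)=Q(v)\big(G(v)-G(u)\big).$$
Thus $\langle Au,v-u\rangle\ge0$ implies $G(v)\ge G(u)$. The same inequality with $u$ and $v$ exchanged then gives $\langle Av,v-u\rangle\ge0$. So $A$ is pseudomonotone, and the solutions of VI$(A,U)$ are exactly the optimal controls.

If an optimal control exists, Theorem 4.4 shows that Algorithm 3.3 converges in $L^p$ to the one nearest to the initial control, and that (17) holds.

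Weak continuity can fail here even for $p=2$. Take $T=1$, $\phi=0$, $U=\{u:|u|\le1\text{ a.e.}\}$ and $Q(u)=2+\int_0^1u$. The Rademacher functions $u_k$ are bang-bang controls that converge weakly to $0$, but
$$Au_k=\tfrac p2u_k-\tfrac14\rightharpoonup-\tfrac14\ne0=A0 .$$

## 7 Final remarks

The conclusion of [27, Theorem 4.4] can be reached with fixed memory for continuous pseudomonotone operators on any boundedly weakly compact convex set, using an equivalent LUR norm. For uniformly convex norms it comes with a jump bound that involves no modulus of continuity of the operator.

The convex subproblems are assumed to be solved exactly. The jump bounds concern the outer iterates, and we give no bound on the length of an inner loop. They are therefore not bounds on the number of operator evaluations. The lower bounds are proved for deterministic methods. Inexact subproblems and numerical performance remain to be studied. For background on the renormings used here, see [5].
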